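# Online Learning for Pipelined Wireless Distributed Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kao, Wright, Krishnamachari and Bai learn to assign the tasks of a streaming application to $M$ wireless devices under adversarial rewards. Their learner sees the outcome of each data frame before it places the next. We ask what learning costs when frames overlap in a pipeline of depth $D$. The theory of delayed feedback gives regret $\tilde O(E\sqrt{(M^2+D)T})$ for a task graph with $E$ edges and a long stream of $T$ frames. We show that placing each task just in time replaces $D$ by $\min\{D,s\sqrt k\}$, where $k$ is the treewidth of the task graph and $s$ is the average number of time slots that an edge spans. A lower bound built from error-correcting codes and short probabilistically checkable proofs matches this rate up to logarithmic factors. On trees, a polynomial time algorithm has regret $\tilde O(EM\sqrt T)$ at every horizon and every depth.

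## I. Introduction

Wireless devices can share an application that is too heavy for any one of them. The application is a directed acyclic graph of tasks, every frame of a data stream passes through it, and the system must learn where to run each task. Kao *et al.* [1] model this as an adversarial bandit problem and solve it with their algorithm MABSTA.

Their model includes precedence constraints, but the directions of the edges play no part in their regret analysis, because frames are handled one at a time. A running pipeline has two further features.

**Overlapping frames:** New frames enter while earlier ones are still being processed. Many frames are therefore started before the outcome of the first is known.

**Gradual commitment:** A downstream task needs no device until its inputs are ready. By then the system knows more, but the upstream tasks have already run and cannot be moved.

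### A. Why just-in-time assignment?

If all tasks of a frame are placed when it enters, a pipeline of depth $D$ acts as a feedback delay of up to $D$ frames. On a chain of $N$ tasks, this forces regret of order $N^{3/2}\sqrt T$.

Placing tasks later uses fresher information, but it can split a frame between two incompatible plans. Reusing a frame's own observations also biases the usual reward estimates. We determine how much of the delay can nevertheless be recovered.

### B. Contributions

**The price of pipelining:** For long streams, the worst-case regret over graphs with given parameters is

$$\tilde\Theta\Big(E\sqrt{\big(M^2+\min\{D,\,s\sqrt k\}\big)\,T}\Big),$$

where tildes hide polylogarithmic factors (Theorems 1 and 3). When every edge spans one slot, the factor $\sqrt D$ is thus capped by the fourth root of the treewidth.

**A light algorithm for bounded treewidth:** A recursion similar to MABSTA's needs no assumption on the length of the stream (Theorem 2). On a pipelined chain it improves the best known rate from $N(M+\sqrt N)\sqrt T$ to the optimal $NM\sqrt T$, up to logarithms.

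## II. Background on Bandits with Delayed Feedback

Task assignment is a combinatorial semi-bandit problem. Without delay, MABSTA has regret $O(EM\sqrt{NT\ln M})$ [1], and the mirror descent algorithm of Audibert *et al.* [2] has regret $O(EM\sqrt T)$.

Weinberger and Ordentlich [3] treat delay by interleaving copies of a learner, and prove lower bounds with losses that are constant over blocks. We use both ideas. The closest result to ours is that of van der Hoeven *et al.* [4] for delayed semi-bandits. Applied here, it gives regret

$$O\big(E\sqrt{(M^2+D)T\ln M}+D^2E^2M^2\ln T\big).$$

They also prove a nearly matching lower bound in their model, where each action is chosen all at once. We borrow their combination of entropy with a logarithmic barrier. Shamir and Szlak [5] reduce the cost of delay by reordering the losses, which our learner cannot do.

Changing a plan rarely is the subject of lazy online learning [6], [7]. Agarwal *et al.* [8] obtain regret $\tilde O(\sqrt T+\sqrt d\,T/\sigma)$ with $\sigma$ switches in dimension $d$ by combining entropy with strong convexity. The fourth root in our upper bound comes from the same trade-off, which we localize to the bags of a tree decomposition. We also use smoothing by random perturbation [9] and nested entropies on trees [10].

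Lazy updates alone do not solve the bandit problem, since a plan that reacts to its own feedback loses its known distribution. Our remedy is to learn only from frames that never change plan. The remaining frames overreact to that feedback, and their gain cancels the loss of the first group.

## III. Problem Formulation

The task graph has $N$ tasks, $E$ edges and no isolated task. Its underlying undirected graph has treewidth $k$. There are $M\ge2$ devices, and every assignment in $[M]^N$ is feasible.

As in [1], frame $t$ earns $R_n^{(j)}(t)$ for running task $n$ on device $j$, and $R_{mn}^{(jj')}(t)$ for sending the data of edge $(m,n)$ from $j$ to $j'$. The rewards are arbitrary numbers in $[0,1]$, fixed in advance. The horizon $T$ is known.

A given *schedule* assigns each task a level $h(n)\in\{0,\dots,D\}$, so that every edge $e=(m,n)$ has *span* $s_e=h(n)-h(m)\ge1$. Put $S=\sum_es_e$ and $s=S/E$. Every tree has a schedule with $s=1$.

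Task $n$ of frame $t$ runs in slot $t+h(n)$. The learner chooses its device $x^t_n$ at the start of that slot. At the end of the slot it observes the rewards earned by the task and by its incoming edges, and we say that these edges *complete*. An *up-front* policy is one that chooses all of $x^t$ at the start of slot $t$. Regret is the total reward of the best fixed assignment minus the learner's expected total reward.

For the upper bounds we move all costs onto edges. For $e=(m,n)$, let

$$\ell_t(e,j,j')=\frac13\Big(1-R_{mn}^{(jj')}(t)+\frac{1-R_m^{(j)}(t)}{\deg m}+\frac{1-R_n^{(j')}(t)}{\deg n}\Big)\in[0,1].$$

The entry that is played is known when $e$ completes, and the regret is three times the regret for these losses. The triples $a=(e,j,j')$ are called *cells*, and we write $x_e=(x_m,x_n)$.

## IV. JITTA Algorithm

We first describe the distributions used by JITTA (Just-In-Time Task Assignment). A graph of treewidth $k$ has a rooted binary tree decomposition with at most $K=3k+3$ tasks in each bag $V_c$, and at most $\Lambda=O(\log N)$ bags on each root-to-leaf path [11]. Fix one, and give every edge a *home* bag that contains its endpoints.

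Let $\mathcal E_c$ be the set of edges with homes in the subtree of $c$, and let $S_c=\sum_{e\in\mathcal E_c}s_e$. Delete the subtrees with $S_c=0$. Write $c'\preceq c$ if $c'$ is $c$ or an ancestor of $c$. Each edge lies in at most $\Lambda$ of the sets $\mathcal E_c$, so

$$\sum_{c:\,c'\preceq c}S_c\le\Lambda S_{c'},\qquad\sum_cS_c\le\Lambda S.\tag{1}$$

Let $J_c$ be the intersection of $V_c$ with its parent bag, empty at the root. A *law* is a family $p=(p_c)$ of distributions on $[M]^{V_c}$ in which each bag has the same marginal on $J_c$ as its parent. To draw $y\sim p$, extend $y$ downward from the root using the conditional distributions $p_c(\cdot\mid y_{J_c})$. Let $\mu(p)$ be the vector of cell probabilities. It is linear in $p$, and its entries sum to $E$.

Divide the frames into *epochs* of $D$ consecutive frames, the last possibly shorter. An epoch occupies at most $2D$ slots, so it ends before the next epoch of the same parity begins. We run one copy of Algorithm 1 on the odd epochs and another on the even epochs. The slots of an epoch are divided into *batches* of $B$ slots.

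> **Algorithm 1: JITTA (one copy)**
>
> Set $\theta=0$. In each epoch:
>
> 1. Compute a law $p^0$ from $\theta$. Make each frame a *probe* or a *follower* by an independent fair coin.
> 2. Each probe independently draws $x^t\sim p^0$ and keeps it. When its edge $e$ completes, it records $\hat\ell_t(a)=2\ell_t(a)/\mu_a(p^0)$ for the cell $a=(e,x^t_e)$. All other estimates, including those of followers, are zero.
> 3. At the start of batch $i\ge1$, compute a law $p^i$ from $\theta$ and the sum $\hat L_{<i}$ of the estimates recorded so far in this epoch.
> 4. A follower entering during batch $i$ draws a plan $y\sim p^i$. At each later batch boundary it revises its plan to the new law, using Lemma 1. Each task runs on the device named by the plan in force during its slot.
> 5. At the end of the epoch, add the sum $\hat L$ of its estimates to $\theta$.

To specify the laws, set

$$B=\big\lceil M^2+2\min\{D,s\Lambda\sqrt K\}\big\rceil,\qquad\eta=\sqrt{\frac{\ln M}{BT}},\qquad\lambda=\frac1{\eta s\Lambda K},$$

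$$b=D^3E^2,\qquad\nu=2E(b+8D).$$

With $\mu=\mu(p)$, define

$$\Psi(p)=\frac1\eta\sum_a\mu_a\ln\mu_a-\nu\sum_a\ln\mu_a+\lambda\sum_cS_c\sum_yp_c(y)\ln p_c(y).$$

Let $p(\theta)$ minimize $\langle\mu(p),\theta\rangle+\Psi(p)$ over all laws, and let $\Phi(\theta)$ be the minimum. In each epoch, draw $Z$ and $Z'$ independently and uniformly from $[0,b]^{EM^2}$, and use

$$p^0=p(\theta+Z),\qquad p^i=p(\theta+Z'+2\hat L_{<i}).\tag{2}$$

The factor $2$ is the overreaction. Followers form half of the stream and respond twice as strongly, so to first order the whole stream responds as if it had no delay.

**Theorem 1.** *For every scheduled task graph, JITTA with the laws (2) has regret*

$$O\Big(E\sqrt{\big(M^2+\min\{D,\,s\sqrt k\log N\}\big)\,T\ln M}\;+\;D^3E^4M^2\ln(MT)\Big).$$

The proof is in Appendix A. The second term is logarithmic in $T$, but its coefficient is large. The next section removes it, at the cost of a worse dependence on $k$ and $s$.

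## V. Polynomial Time JITTA

We keep Algorithm 1 and redefine its parameters, $p(\theta)$ and $\Phi$. Set

$$B=1,\qquad\eta=\Lambda\sqrt{\frac{sK\ln M}{(M^2+s+\Lambda)T}},\qquad\kappa=\frac1{32\eta},\qquad\tau_c=\frac{\Lambda S_c}\eta.$$

If $\eta>1/64$, every policy satisfies the regret bound below, so assume $\eta\le1/64$.

### A. Tree recursion

MABSTA sums weights from the leaves to the root at a single temperature. We give bag $c$ its own temperature $\tau_c$. For $y\in[M]^{V_c}$ and $z\in[M]^{J_c}$, let

$$Q_c(y)=\sum_{e\text{ with home }c}\theta(e,y_e)+\sum_{c'\text{ child of }c}\omega_{c'}(y_{J_{c'}}),\qquad\omega_c(z)=-\tau_c\ln\sum_{y:\,y_{J_c}=z}e^{-Q_c(y)/\tau_c}.\tag{3}$$

Let $\Phi(\theta)=\omega_{\rm root}$. Probes use the law $p^0=p(\theta)$ whose conditional distributions are $e^{(\omega_c-Q_c)/\tau_c}$.

### B. Marginals of the followers

Write $\mathbb E_0$ for expectation over $y\sim p^0$. For a vector $u$ on cells, put

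$$u_c=\sum_{e\in\mathcal E_c}u(e,y_e),\qquad A_c^u=\mathbb E_0[u_c\mid y_{V_c}]-\mathbb E_0[u_c\mid y_{J_c}].$$

With $u=\min\{\hat L_{<i},\kappa\}$, taken entrywise, followers use

$$p^i_c(y_{V_c})=p^0_c(y_{V_c})\Big(1-32\sum_{c'\preceq c}\frac{\mathbb E_0[A^u_{c'}\mid y_{V_c}]}{\tau_{c'}}\Big).\tag{4}$$

Lemma 5 shows that this is a law. All these quantities are computed by upward and downward passes over the decomposition.

### C. Very deep pipelines

Let $D'=\min\{T,\lfloor1/(64\eta)\rfloor\}$. Cut the levels into bands of $D'$ consecutive levels. A random offset cuts edge $e$ with probability at most $s_e/D'$, so some offset cuts at most $S/D'$ edges.

Ignore the cut edges and run the algorithm separately on each band, with the same $\eta$, the inherited decomposition, and $D'$ in place of $D$. Tasks left without edges are placed arbitrarily.

**Theorem 2.** *Given the decomposition, this algorithm uses $\mathrm{poly}(N,D,M^k)$ real operations per slot. For every $T$, its regret is*

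$$O\Big(E\log N\sqrt{sk\,(M^2+s+\log N)\,T\ln M}\Big).$$

The proof is in Appendix B. Taking $k=s=1$ gives the following.

**Corollary 1.** *On a tree with unit spans, the regret is $O(NM\sqrt{T\ln M}\,\log^{3/2}N)$, whatever the depth.*

Kao *et al.* define the learning time as the point at which the slope of the regret bound drops below a constant. On trees, MABSTA's learning time is of order $N^3M^2\ln M$ without pipelining. Corollary 1 gives $\tilde O(N^2M^2)$ with pipelining.

## VI. Lower Bounds

On a chain, Corollary 1 is optimal up to logarithms. No up-front policy attains it when $N$ is much larger than $M^2$.

**Proposition 1.** *On a chain with unit spans, every policy has worst-case regret $\Omega(NM\sqrt T)$ for $T\ge M^2$. Every up-front policy has worst-case regret $\Omega(N^{3/2}\sqrt T)$ for $T\ge N$.*

The treewidth term of Theorem 1 is also necessary, even with unlimited computation.

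**Theorem 3.** *There is an absolute constant $C$ with the following property. For all integers $k\ge1$ and $D\ge s\ge1$, there is a scheduled task graph with treewidth at most $k$, depth at most $D$ and all spans equal to $s$, on which every policy has worst-case regret at least*

$$\frac{E\sqrt{\big(M^2+\min\{D,s\sqrt k\}\big)\,T}}{C\log_2^C(2k)}$$

*for all $M\ge2$ and $T\ge\max\{M^2,sk^{3/2}\}$.*

The proofs are in Appendix C. They use random reward sequences, so disjoint copies with independent rewards give the same bound with $E$ arbitrarily large.

In the hard instance, each frame carries a codeword down the pipeline. A Hadamard transform makes one message bit worth about $\sqrt k$ per stage, whereas changing the message in mid-frame costs about $k$. Over $\sqrt k$ stages, it therefore never pays to act on news.

## VII. Applications to Wireless Device Networks

**Sensor aggregation.** Schedule every task of an aggregation tree one slot before its parent. Corollary 1 then applies, and the network can accept a frame in every slot.

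**Mobile offloading.** The parallel chains of trees studied in [1] have bounded treewidth. Theorems 1 and 2 bound their price of pipelining in terms of the average span, which is the time that data waits between tasks.

## VIII. Conclusion

With just-in-time assignment, the effective delay of a pipeline is $\min\{D,s\sqrt k\}$, up to logarithmic factors. This rate is tight in the worst case over graphs with the given parameters, and we do not claim it for each individual graph. For large $k$ or $s$, our bounds meet only after a polynomially large number of frames. Shorter horizons in that regime, and rewards that react to the learner, remain open.

## Appendix A. Proof of Theorem 1

### A. Proof of lemmas

Lemmas 1 and 2 and the discussion between them apply to both versions of JITTA. Define $\rho(p,p')=\sum_cS_c\|p_c-p'_c\|_1$.

**Lemma 1.** *A plan $y\sim p$ can be revised into a plan $y'\sim p'$ so that $\sum_es_e\Pr\{y_e\ne y'_e\}\le\rho(p,p')$.*

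**Proof.** Proceed downward from the root. At bag $c$, take a maximal coupling of $p_c(\cdot\mid y_{J_c})$ and $p'_c(\cdot\mid y'_{J_c})$, and draw $y'_{V_c}$ from it conditionally on $y_{V_c}$. Conditional distributions on null events are arbitrary. This produces $y'\sim p'$.

The probability that the plans agree on $J_c$ but not on $V_c$ is at most

$$\tfrac12\sum_zp_c(z)\,\|p_c(\cdot\mid z)-p'_c(\cdot\mid z)\|_1\le\tfrac12\|p_c-p'_c\|_1+\tfrac12\sum_z|p_c(z)-p'_c(z)|\le\|p_c-p'_c\|_1,$$

where $z$ ranges over $[M]^{J_c}$. If $y_e\ne y'_e$, this event occurs at some bag on the path from the root to the home of $e$. Multiply by $s_e$ and sum. ∎

Fix an epoch and condition on $\theta$. Let $\ell_{t,i}$ be $\ell_t$ restricted to the edges that frame $t$ completes in batch $i$. Put $L_i=\sum_t\ell_{t,i}$ and $L=\sum_iL_i$. A subscript $<i$ denotes a sum over earlier batches, and hats denote the corresponding estimates. The entries of $L_i$ are at most $B$, and those of $L$ are at most $D$.

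Followers never influence the laws. Hence, given the laws and the coins, a follower's plan in batch $i$ has law $p^i$. The pair of devices used on edge $e$ is the pair planned at its completion, unless the plan for $e$ changed while its data was in transit. At any batch boundary, at most $s_e$ frames have $e$ in transit. By Lemma 1, the expected loss $\mathcal L$ of the epoch therefore satisfies

$$\mathcal L\le\tfrac12\mathbb E\langle\mu(p^0),L\rangle+\tfrac12\sum_{t,i}\mathbb E\big[\langle\mu(p^i),\ell_{t,i}\rangle\mid t\text{ is a follower}\big]+\sum_{i\ge1}\mathbb E\rho(p^i,p^{i+1}),\tag{5}$$

where the last sum runs over the boundaries inside the epoch.

Given that $t$ is a follower, $\hat L_{<i}$ has the unconditional distribution of $\hat L_{<i}-\hat\ell_{t,<i}$. That vector lies between $0$ and $\hat L$ and has mean $L_{<i}-\ell_{t,<i}$.

Let $\bar\mu=\mu(p(\theta))$ and $\|u\|^2=\sum_a\bar\mu_au_a^2$. Given $p^0$, the estimates are unbiased and independent across frames, and $\mathbb E\hat\ell_t(a)^2\le2/\mu_a(p^0)$. If $\mu(p^0)\ge\bar\mu/2$ always holds, it follows that

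$$\mathbb E\|\hat L-L\|^2\le4DEM^2,\qquad\mathbb E\|\hat L_i-L_i\|^2\le4BEM^2.\tag{6}$$

**Lemma 2.** *If $H$ is symmetric and $0\le u^\top Hu\le2\eta\|u\|^2$ for all $u$, then*

$$\sum_{t,i}\ell_{t,i}^\top H(L_{<i}-\ell_{t,<i})\ge\tfrac12L^\top HL-\eta(B+1)DE.$$

**Proof.** Expanding the square gives

$$\sum_iL_i^\top HL_{<i}=\tfrac12L^\top HL-\tfrac12\sum_iL_i^\top HL_i.$$

The subtracted term is at most $\eta\sum_i\|L_i\|^2\le\eta B\langle\bar\mu,L\rangle\le\eta BDE$. The same expansion gives $\sum_i\ell_{t,i}^\top H\ell_{t,<i}\le\frac12\ell_t^\top H\ell_t\le\eta E$ for each of the at most $D$ frames. ∎

We now specialize to Section IV. The minimizer $p(\theta)$ has positive entries, because the uniform law is feasible and $x\ln x$ has slope $-\infty$ at zero. On positive laws, $\Psi$ is smooth with a positive definite Hessian. By the implicit function theorem, $p(\cdot)$ is smooth. Moreover, $\Phi$ is concave with gradient $\mu(p(\cdot))$.

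**Lemma 3.** *Let $\mathcal U=\{v\ge0:\langle\bar\mu,v\rangle\le\nu/2\}$. For $v,v'\in\mathcal U$ and all $u$:*

1. $\bar\mu/2\le\mu(p(\theta+v))\le2\bar\mu$;
2. $0\le-u^\top\nabla^2\Phi(\theta+v)\,u\le2\eta\|u\|^2$;
3. $\rho\big(p(\theta+v),p(\theta+v')\big)\le\eta s\Lambda\sqrt{KE}\,\|v-v'\|$.

**Proof.** Let $p,p'$ be the two laws and $\mu,\mu'$ their cell probabilities. Subtract their first-order optimality conditions in the direction $p'-p$, and apply Pinsker's inequality to each bag:

$$\frac1\eta\sum_a(\mu'_a-\mu_a)\ln\frac{\mu'_a}{\mu_a}+\nu\sum_a\frac{(\mu'_a-\mu_a)^2}{\mu_a\mu'_a}+\lambda\sum_cS_c\|p_c-p'_c\|_1^2\le\langle\mu'-\mu,v-v'\rangle.\tag{7}$$

All summands on the left are nonnegative. For $v'=0$, the right side is at most $\langle\bar\mu,v\rangle\le\nu/2$. Each ratio $x=\mu_a/\bar\mu_a$ then satisfies $(x-1)^2/x\le1/2$, which proves claim 1.

For general $v'$, put $X^2=\sum_a(\mu'_a-\mu_a)^2/\bar\mu_a$. By claim 1, the first term of (7) is at least $X^2/(2\eta)$. The right side is at most $X\|v-v'\|$. Hence

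$$X\le2\eta\|v-v'\|,\qquad\lambda\sum_cS_c\|p_c-p'_c\|_1^2\le\tfrac\eta2\|v-v'\|^2.$$

The first bound gives claim 2 in the interior of $\mathcal U$, and by continuity on all of $\mathcal U$. The second gives claim 3 by Cauchy–Schwarz, (1) and the value of $\lambda$. ∎

Let $\mathcal U_0=\{v\ge0:\langle\bar\mu,v\rangle\le8DE\}$. Since $\langle\bar\mu,Z\rangle\le bE$, we have $Z+\mathcal U_0\subseteq\mathcal U$. In particular $\mu(p^0)\ge\bar\mu/2$, so (6) holds. It also follows that $\langle\bar\mu,\hat\ell_t\rangle\le4E$, so both $2\hat L$ and $L$ lie in $\mathcal U_0$.

Define the smoothed potential $F(\theta)=\mathbb E_Z\Phi(\theta+Z)$, and put $f=\nabla F(\theta)$ and $H=-\nabla^2F(\theta)$.

**Lemma 4.** *For $v\in\mathcal U_0$, the matrix $H_v=-\nabla^2F(\theta+v)$ satisfies $0\le u^\top H_vu\le2\eta\|u\|^2$ and*

$$|u^\top(H_v-H)u'|\le4\eta\|u\|\|u'\|\min\{1,\|v\|_1/b\}.$$

**Proof.** The first claim follows by averaging claim 2 of Lemma 3. That claim also bounds $|u^\top\nabla^2\Phi\,u'|$ by $2\eta\|u\|\|u'\|$ on $\theta+\mathcal U$. The total variation distance between $Z$ and $Z+v$ is at most $\min\{1,\|v\|_1/b\}$, which gives the second claim. ∎

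### B. Proof of Theorem 1

If $T<D$, the regret is at most $3ED$, so assume $T\ge D$. We bound the three terms of (5). The first equals $\frac12\langle f,L\rangle$.

For the second, integrate Lemma 4 along a segment. For $v\in\mathcal U_0$,

$$\langle\nabla F(\theta+v),u\rangle\le\langle f,u\rangle-u^\top Hv+4\eta\|u\|\,\varepsilon(v),\qquad\varepsilon(v)=\|v\|\min\{1,\|v\|_1/b\}.$$

The function $\varepsilon$ is increasing on nonnegative vectors. By Cauchy–Schwarz and (6),

$$\big(\mathbb E\,\varepsilon(2\hat L)\big)^2\le\mathbb E\|2\hat L\|^2\cdot\frac{\mathbb E\|2\hat L\|_1}b\le20D^2EM^2\cdot\frac{2DEM^2}b=40M^4.$$

Now average $\mu(p^i)$ over $Z'$ and apply these bounds with $u=\ell_{t,i}$ and $v=2(\hat L_{<i}-\hat\ell_{t,<i})$. Each edge of a frame belongs to one batch, so $\sum_i\|\ell_{t,i}\|\le E$. The second term of (5) is therefore at most

$$\tfrac12\langle f,L\rangle-\sum_{t,i}\ell_{t,i}^\top H(L_{<i}-\ell_{t,<i})+O(\eta DEM^2).$$

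The third term vanishes if $B\ge2D$. Otherwise $s\Lambda\sqrt K\le B$, and there are at most $2D/B$ boundaries. Since $B\ge M^2$, (6) gives $\mathbb E\|\hat L_i\|\le B\sqrt{5E}$. By claim 3 of Lemma 3, the third term is $O(\eta BDE)$.

Adding the three terms and applying Lemma 2,

$$\mathcal L\le\langle f,L\rangle-\tfrac12L^\top HL+O(\eta BDE).\tag{8}$$

The potential has the same expansion. By Taylor's theorem, Lemma 4, (6) and $\mathbb E\hat L=L$,

$$\mathbb EF(\theta+\hat L)\ge F(\theta+L)-4\eta DEM^2,$$

$$F(\theta+L)\ge F(\theta)+\langle f,L\rangle-\tfrac12L^\top HL-2\eta\|L\|^2\|L\|_1/b.$$

Here $\|L\|^2\|L\|_1\le D^3E^2M^2=bM^2$. The term $L^\top HL$, which is the usual cost of delay, cancels against (8):

$$\mathcal L\le\mathbb EF(\theta+\hat L)-F(\theta)+O(\eta BDE).\tag{9}$$

Sum (9) over the at most $2T/D$ epochs of one copy. Let $q$ mix the best fixed assignment $x^*$, with weight $1-1/T$, and the uniform law, with weight $1/T$. Using $q$ in the minimization that defines $\Phi$, and using unbiasedness,

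$$\mathbb EF(\theta_{\rm end})\le(\text{loss of }x^*\text{ in these epochs})+E+bE+\nu EM^2\ln(M^2T).$$

Also, by (1), $F(0)\ge\min\Psi\ge-3E\ln M/\eta$. The regret of the two copies together is therefore

$$O\big(E\ln M/\eta+\eta BET+\nu EM^2\ln(MT)\big).$$

Substituting the parameters proves the theorem. ∎

## Appendix B. Proof of Theorem 2

### A. Proof of lemmas

We work within one band, with the definitions of Section V. Thus $D\le\min\{T,\kappa/2\}$ and $\mu(p^0)=\bar\mu$. Define a symmetric positive semidefinite matrix $H$ by

$$u^\top Hv=\sum_c\mathbb E_0[A^u_cA^v_c]/\tau_c.$$

For $u\ge0$, the definitions give

$$|A_c^u|\le S_c\|u\|_\infty,\qquad\mathbb E_0|A_c^u|\le2\mathbb E_0u_c,\qquad\sum_c\mathbb E_0u_c\le\Lambda\langle\bar\mu,u\rangle.\tag{10}$$

**Lemma 5.** *For all $u$, $u^\top Hu\le\eta\|u\|^2$. For $0\le u\le\kappa$, formula (4) defines a law $q[u]$ with $\mu(q[u])=\bar\mu-32Hu$. For $0\le u\le u'\le\kappa$,*

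$$\rho(q[u],q[u'])\le64\eta\Lambda\langle\bar\mu,u'-u\rangle.$$

**Proof.** We have $\mathbb E_0(A_c^u)^2\le\mathbb E_0u_c^2\le S_c\sum_{e\in\mathcal E_c}\mathbb E_0u(e,y_e)^2$. Dividing by $\tau_c$ and summing proves the first claim.

Given $y_{J_c}$, the tasks whose highest bag is in the subtree of $c$ are independent of all other tasks. Hence $A_c^u$ has conditional mean zero given any bag outside that subtree.

It follows that (4) lists the bag marginals of the signed measure with density $1-32\sum_cA_c^u/\tau_c$ with respect to $p^0$. These marginals are consistent and have mass one. They are nonnegative, since $32|A_c^u|/\tau_c\le1/\Lambda$ by (10). So $q[u]$ is a law.

The same independence gives, for every $v$,

$$\mathbb E_0\Big[A_c^u\sum_ev(e,y_e)\Big]=\mathbb E_0[A_c^uv_c]=\mathbb E_0[A_c^uA_c^v].$$

This proves $\mu(q[u])=\bar\mu-32Hu$. Finally, (1) and (10) give

$$\rho(q[u],q[u'])\le32\sum_c\frac{\Lambda S_c}{\tau_c}\,\mathbb E_0|A_c^{u'-u}|\le64\eta\Lambda\langle\bar\mu,u'-u\rangle.\qquad∎$$

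**Lemma 6.** *For $0\le u\le\kappa$, $\ \Phi(\theta+u)-\Phi(\theta)\ge\langle\bar\mu,u\rangle-4u^\top Hu$.*

**Proof.** Let $\omega'_c$ be the values of (3) at $\theta+u$. Put $g_c=\mathbb E_0[u_c\mid y_{J_c}]-(\omega'_c-\omega_c)$, and let $G_c$ be the sum of $g_{c'}$ over the children of $c$. Recursion (3) becomes

$$g_c=\tau_c\ln\mathbb E_0\big[e^{(G_c-A_c^u)/\tau_c}\mid y_{J_c}\big].$$

Jensen's inequality and induction give $g_c\ge0$. Since $\omega'\ge\omega$ at every bag, we also have $G_c\le S_c\kappa$. Thus both $G_c/\tau_c$ and $|A^u_c|/\tau_c$ are at most $1/(32\Lambda)$.

Using $e^x\le1+x+x^2$ for $|x|\le1$, and $\ln(1+x)\le x$, we obtain

$$\mathbb E_0g_c\le\Big(1+\frac1{16\Lambda}\Big)\mathbb E_0G_c+\frac{2\,\mathbb E_0(A_c^u)^2}{\tau_c}.$$

Unrolling over at most $\Lambda$ levels gives $g_{\rm root}\le2e^{1/16}u^\top Hu\le4u^\top Hu$. ∎

### B. Proof of Theorem 2

We first bound the effect of clipping. Let $\Gamma=\mathbb E(\hat L-\kappa)_+$. Since $L_a\le\kappa/2$, every $x$ satisfies $(x-\kappa)_+\le(x-L_a)^2/(2\kappa)$. By (6),

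$$\langle\bar\mu,\Gamma\rangle\le64\eta DEM^2.$$

Put $u=\min\{\hat L,\kappa\}$. Then $\|u-L\|\le\|\hat L-L\|$, so $u^\top Hu\le2L^\top HL+2\eta\|\hat L-L\|^2$. Since $\Phi$ is increasing, Lemma 6 gives

$$\mathbb E\Phi(\theta+\hat L)-\Phi(\theta)\ge\langle\bar\mu,L\rangle-8L^\top HL-O(\eta DEM^2).\tag{11}$$

Given that $t$ is a follower, the mean of $\min\{\hat L_{<i},\kappa\}$ is $L_{<i}-\ell_{t,<i}-\Gamma_{t,i}$ for some $0\le\Gamma_{t,i}\le\Gamma$. Each edge of each frame belongs to one batch, so $\sum_{t,i}\max_y|A_c^{\ell_{t,i}}|\le DS_c$. By (10),

$$\sum_{t,i}|\ell_{t,i}^\top H\Gamma_{t,i}|\le\sum_c\frac{DS_c}{\tau_c}\,2\mathbb E_0\Gamma_c\le2\eta D\langle\bar\mu,\Gamma\rangle\le\langle\bar\mu,\Gamma\rangle.$$

By Lemma 5, the last term of (5) is at most $64\eta\Lambda DE$. Combining (5), Lemma 5 and Lemma 2 with $B=1$,

$$\begin{aligned}\mathcal L&\le\langle\bar\mu,L\rangle-16\sum_{t,i}\ell_{t,i}^\top H(L_{<i}-\ell_{t,<i})+O\big(\eta DE(M^2+\Lambda)\big)\\&\le\langle\bar\mu,L\rangle-8L^\top HL+O\big(\eta DE(M^2+\Lambda)\big).\end{aligned}$$

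By (11), this is at most the expected increase of $\Phi$ plus $O(\eta DE(M^2+\Lambda))$.

Induction in (3) shows that $\Phi(\theta)\le\sum_e\theta(e,x_e)$ for every assignment $x$. It also shows that $\Phi(0)\ge-\sum_c\tau_cK\ln M\ge-\Lambda^2SK\ln M/\eta$.

Sum over epochs, copies and bands. The cut edges add at most $TS/D'\le S+128\eta TS$. In terms of the parameters of the whole graph, the regret is

$$O\big(\Lambda^2SK\ln M/\eta+\eta TE(M^2+s+\Lambda)+S\big).$$

Substituting $\eta$ proves the bound. The running time follows because there are polynomially many bags, each table has at most $M^K$ entries, and at most $D+1$ frames are in the original pipeline at once. ∎

## Appendix C. Proofs of the Lower Bounds

We describe instances by task and edge losses, each equal to one minus the reward. Unspecified losses are zero. A task *holds* the bit $0$ if it runs on device $1$, and the bit $1$ otherwise. We use Khintchine's inequality in the form $\mathbb E|X|\ge\sqrt{m/2}$ for a sum $X$ of $m$ independent fair signs.

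### A. Proof of lemmas

**Lemma 7.** *If the task graph has a matching of $m$ edges and $T\ge M^2$, every policy has worst-case regret at least $mM\sqrt T/20$.*

**Proof.** For $A\ge2$ arms and $T\ge A$, there is a distribution over reward sequences on which every bandit algorithm has expected regret at least $\sqrt{AT}/20$ [12, Theorem 5.1]. Put an independent copy with $A=M^2$ on each matching edge.

On any one edge, the pair of devices for frame $t$ is fixed before that edge's rewards for frames $t,t+1,\dots$ are seen. So the policy induces a bandit algorithm on the edge. The regrets add because the edges share no task. ∎

The next lemma uses two published results. A *test* is a predicate on a bounded number of bits.

- **Expander codes [13].** There is a constant $\alpha>0$ such that, for all large even $n$, some binary linear code of length $n$ is defined by $n/2$ parity tests, and every word of weight $j\le\alpha n$ fails at least $j$ of them.
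- **Short proofs of proximity [14], [15].** For every $\alpha>0$ there is $\delta>0$ with the following property. Every Boolean circuit of size $m$ has a list of $m\,\mathrm{polylog}\,m$ tests on its input and an auxiliary proof string. Every accepted input has a proof that passes all tests. If an input has relative distance at least $\alpha$ from all accepted inputs, then every proof fails at least a $\delta$ fraction of the tests.

**Lemma 8.** *For every large power of two $d$, there are a set $\mathcal Z=-\mathcal Z\subseteq\{\pm1\}^d$ of size at least $2^{d-1}$, an encoding $w:\mathcal Z\to\{0,1\}^n$ with $d\le n=O(d\log d)$, and a number $\beta=\Theta(\sqrt{d/\log d})$ such that:*

1. *Encodings of distinct points differ in at least $\alpha n$ positions.*
2. *For each $i\in[d]$, an affine function $g_i$ with linear coefficients $g_{il}\in[-1,1]$ satisfies $g_i(w(z))=\beta z_i$ on $\mathcal Z$.*
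3. *There is a list of $d\,\mathrm{polylog}\,d$ tests on a word and a proof string. Each $w(z)$ passes them all with some proof. A word at Hamming distance $j$ from $w(\mathcal Z)$ fails at least $j$ of them with every proof.*

**Proof.** Let $W$ be the $d\times d$ Walsh–Hadamard matrix, so that $W_{ij}=\pm1$ and $W^2=dI$. Let $2^q$ be the least power of two that is at least $\sqrt{2d\ln(4d)}$. Put $\mathcal Z=\{z:\|Wz\|_\infty<2^q\}$. By Hoeffding's inequality and a union bound, $\mathcal Z$ contains at least half of the cube.

Form a message from $z$ and the $q+1$ binary digits of each number $(Wz)_j+2^q$. Write it, padded with zeros, in the information positions of an expander code of length $n=2d(q+2)$. Let $w(z)$ be the resulting codeword. Claim 1 holds because no nonzero codeword has weight at most $\alpha n$.

Dividing $dz_i=\sum_jW_{ij}(Wz)_j$ by $2^q$ and expanding in binary digits gives claim 2, with $\beta=d/2^q$.

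The fast Hadamard transform and the parity tests decide membership in $w(\mathcal Z)$ with a circuit of size $d\,\mathrm{polylog}\,d$. Take the proximity tests of this circuit, and repeat the list until a $\delta$ fraction of it contains at least $n$ tests. Then append the parity tests. The parity tests give claim 3 for $j\le\alpha n$, and the proximity tests give it for $j>\alpha n$. ∎

### B. Proof of Proposition 1

The first claim follows from Lemma 7. For the second, number the levels $0,\dots,N-1$ and let $r=\lfloor N/2\rfloor$. Divide the stream into *bursts* of $r$ frames, and give each complete burst an independent fair sign $\sigma$. A task at level $r$ or later that holds bit $x$ loses $\frac12+\frac12\sigma(-1)^x$.

An up-front policy places an entire burst before its sign is revealed, so each of these losses has mean $1/2$. By Khintchine's inequality, the best fixed assignment saves at least $\frac12(N-r)\,r\sqrt{\lfloor T/r\rfloor/2}=\Omega(N^{3/2}\sqrt T)$ in expectation. ∎

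### C. Proof of Theorem 3

Suppose first that $D<2s$ or that $k$ is below a large absolute constant. Then $\min\{D,s\sqrt k\}=O(s)$, and we use a single edge of span $s$. Take bursts of $s$ frames, and let the edge lose $\frac12+\frac12\sigma(-1)^x$, where $x$ is the bit held by its source. The preceding argument gives regret $\Omega(\sqrt{sT})$ for every policy. Lemma 7 gives $\Omega(M\sqrt T)$, and the larger of the two bounds suffices.

Otherwise, take a large power of two $d\le k$, to be fixed below, and put $r=\min\{\lfloor D/2s\rfloor,\lfloor\sqrt d\rfloor\}$. For large $d$,

$$\beta r\le\alpha n/2.\tag{12}$$

*The graph.* There are stages $j=0,\dots,2r-1$. Stage $j$ has, at level $sj$, one *data* task for each of the $n$ positions and one task for each proof bit read by a test of Lemma 8. Each data task has an edge to its counterpart in the next stage, if there is one. This edge loses $1$ when the two bits differ.

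We enforce the tests by a standard gadget. For each stage $j$, each test, and each bit pattern that the test accepts, add a *checker* task at level $s(j+1)$, with edges from the tested tasks. A checker holding $0$ has task loss $1$. A checker holding $1$ instead loses $1$ on each incoming edge whose source disagrees with the pattern.

The least possible loss of a checker is $0$ if its pattern occurs, and $1$ otherwise. Hence the least possible loss of a stage's checkers is a constant plus the number of failed tests.

All spans equal $s$, and the depth is $2rs\le D$. Each occupied level has $d\,\mathrm{polylog}\,d$ tasks, and edges join consecutive occupied levels. So the treewidth is at most $d\,\mathrm{polylog}\,d$, and $E\le rd\,\mathrm{polylog}\,d$. Choose $d$ as large as possible with this treewidth bound at most $k$. Then $d\ge k/\mathrm{polylog}\,k$.

*The signal.* Let $m=\lfloor T/(srd)\rfloor\ge1$. Form $md$ bursts of $sr$ consecutive frames, and assign $m$ bursts to each coordinate $i\in[d]$. Give each burst an independent fair sign $\sigma$, and set $\sigma=0$ for leftover frames. In stages $j\ge r$, data task $l$ holding bit $x$ loses $\frac12+\frac12\sigma g_{il}x$, where $i$ is the coordinate of the burst.

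*Revising a frame does not help.* Fix any assignment of one frame. Let $w^j$ be its data word in stage $j$. Let $w(z^j)$ be a nearest encoding, with ties broken by a fixed rule, and let $e_j$ be its distance from $w^j$. Lemma 8 gives $|g_i(w^j)-\beta z^j_i|\le e_j$, and stage $j$ fails at least $e_j$ tests.

After subtracting a term that does not depend on the assignment, the frame's loss is therefore at least

$$\tfrac12\sum_je_j+\sum_j\mathrm{dist}(w^j,w^{j+1})+\frac{\sigma\beta}2\sum_{j\ge r}z_i^j\;\ge\;\frac{\sigma\beta r}2\,z^0_i.\tag{13}$$

The inequality is immediate if all $z^j$ are equal. Otherwise $z^j\ne z^{j+1}$ for some $j$, and the triangle inequality shows that the first two terms total at least $\alpha n/2$. The third term differs from the right side by at most $\beta r$, so (12) proves (13).

For each $z\in\mathcal Z$, consider the fixed assignment that carries $w(z)$ in every stage, with a valid proof and optimal checkers. Its normalized loss is exactly $\sigma\beta rz_i/2$.

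*The regret.* If a burst starts with frame $t_0$, its sign first affects an observation at the end of slot $t_0+sr$. By then stage $0$ of every frame in the burst has been placed. Thus $z^0$ is independent of $\sigma$, and by (13) the learner's expected normalized loss is nonnegative.

Let $X_i$ be the sum of the signs of the bursts assigned to coordinate $i$. The fixed assignment for $z$ has total normalized loss $\frac12\beta sr^2\langle X,z\rangle$.

Take $z=-\mathrm{sign}(X)$, breaking ties at random. This vector is uniform and independent of $(|X_i|)_i$, and it lies in $\mathcal Z$ with probability at least $1/2$. When it does not, some point of $\mathcal Z=-\mathcal Z$ still has nonpositive normalized loss. The expected regret is therefore at least

$$\tfrac14\beta sr^2d\sqrt{m/2}\;\ge\;\tfrac18\beta r\sqrt{d\,srT}\;\ge\;\frac{E\sqrt{\min\{D,s\sqrt k\}\,T}}{\mathrm{polylog}\,k}.$$

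Finally, the edges between data tasks contain a matching of size $rn\ge E/\mathrm{polylog}\,k$. Lemma 7 gives regret at least $EM\sqrt T/\mathrm{polylog}\,k$ on the same graph. The larger of the two bounds proves the theorem. ∎
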